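# ON THE MONOTONE COMPLEXITY OF LIFTED FACETS OF THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal cover of size $s$ in a knapsack constraint with $n$ variables can be lifted to a facet, in any prescribed sequence, by Zemel's $O(ns)$ dynamic program. We show that for $n\ge 2s$ this bound is optimal, up to a factor $s^{o(1)}$, among monotone algorithms. These algorithms combine the weights by arbitrary nondecreasing functions of few arguments, and branch only on the coefficients they have output. The proof uses no complexity hypothesis. In the same model and range, and up to the same factor, recognizing a lifted facet with integer coefficients has complexity $n+s^2$. Thus, when $s$ is large and $n\ge s^{1+\epsilon}$, it is harder for a monotone algorithm to compute the facet of a given sequence than to recognize a facet.

---

Lifting a minimal cover is the standard way to obtain a facet of the knapsack polytope. Padberg's procedure [P] does this by solving one knapsack problem for each variable outside the cover. Zemel [Z] showed that a single dynamic program solves all of these problems in time $O(ns)$, and that it also recognizes lifted facets with integer coefficients. Later work established the intractability of more general tasks, such as recognizing arbitrary valid inequalities and facets [HZ, CZ], and lifting when some variables are first fixed at one [CD]. Those results leave open whether $O(ns)$ can be improved.

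Until recently one would have approached this question through a hardness hypothesis. The optimality of dynamic programming for the knapsack problem was based on the $(\min,+)$-convolution hypothesis [CMWW, KPS], and lower bounds for batches of subset sum problems on a strong form of the exponential time hypothesis [ABHS]. The first hypothesis has now been refuted [AV], and refutations of the second have been announced (see [M]).

In this note we prove an unconditional bound for a class of algorithms which contains Zemel's. An algorithm in the class may use minima, maxima, sums, rounding, or any other nondecreasing operation. It may read the weights in any order, and redesign itself at no cost after each coefficient is found. We show that it still needs $ns^{1-o(1)}$ steps whenever $n\ge 2s$.

The bound is of most interest when $n$ is much larger than $s$, since any one of Padberg's knapsack problems can then be solved far more quickly. Zemel regarded computing a facet as the easiest of the tasks he considered. He also observed that his algorithm obtains all the coefficients for the price of the last one. For optimal monotone algorithms the picture is different. When $n=s^2$, for example, the last coefficient (given the others) costs $n^{1+o(1)}$ steps, and so does deciding whether an integer lifting comes from *some* sequence. Deciding whether it comes from a *given* sequence costs $n^{3/2-o(1)}$.

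Our model rests on the monotone real circuits of Pudlák [Pu] and of Haken and Cook [HC]; see also [J1]. The proof uses Razborov's approximation method [R, AB], applied to a variant of Andreev's function [A]. The closest earlier bounds we know of concern a single problem. Jukna [J2] proved that the usual knapsack table is essentially optimal among incremental dynamic programs, and Grinchuk and Sergeev [GS] proved a nearly quadratic monotone bound for Boolean convolution. Here we must show that the work for many knapsack problems cannot be shared. A result of this kind is known for monotone Boolean circuits with a separate output for each problem [GF]. Our main technical step is to obtain one, for our function, with real gates and a single output.

Section II defines the model and states the results. Section III recalls the facts about lifting that we use. Section IV contains the constructions, and Section V proves the circuit bound on which they depend. Section VI discusses what remains open.

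## II. Preliminaries

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0-1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where the data are positive integers and $a_j\le a_0$. We write $a(T)=\sum_{j\in T}a_j$, and similarly for other vectors. Logarithms are to base 2.

A *minimal cover* is an inclusion-minimal set $S$ with $a(S)>a_0$. Put $s=|S|$. A *lifting* of $S$ is an inequality

$$\sum_{j\in S}x_j+\sum_{j\in N-S}\beta_jx_j\le s-1. \tag{2}$$

Given a sequence $\pi$ of $N-S$, *sequential lifting* assigns to each variable in turn the largest coefficient that keeps (2) valid when the later variables are fixed at zero. The result is a facet of $P$ [P], which we call the facet of $\pi$.

Let $\ell_t$ and $b_t$ be the sums of the $t$ smallest and the $t$ largest weights in $S$. For $j\in N-S$ put

$$\alpha_j=\max\{t: b_t\le a_j\},\qquad \gamma_j=\min\{t\ge 0:\ell_{s-1-t}\le a_0-a_j\}.$$

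A sequentially lifted coefficient always equals $\alpha_j$ or $\gamma_j$ (Proposition 1). So only the variables of $J=\{j:\gamma_j\ne\alpha_j\}$ need attention. Put $m=|J|$. We consider Zemel's three tasks, together with the decision version of the first.

- **P1:** Given $\pi$, compute the facet of $\pi$.
- **P1′:** Given $\pi$ and an integer lifting (2), decide whether (2) is the facet of $\pi$.
- **P2:** Decide whether a given integer lifting (2) is a facet of $P$.
- **P3:** Decide whether a given integer lifting (2) is valid for $P$.

The *frame* of an instance consists of all its data except the weights $a_j$, $j\in J$, together with all the numbers $\alpha_j,\gamma_j$. It includes $\pi$ and $\beta$ when these are given. The frame can be computed in time $O(n\log s)$ [Z], and we let an algorithm depend on it in an arbitrary way, free of charge.

A *monotone algorithm* works with real registers. Initially these hold the weights $a_j$, $j\in J$, and any constants. A *step* creates a register $\varphi(y_1,\dots,y_\kappa)$ from existing ones. Here $\varphi:\mathbb R^\kappa\to\mathbb R$ is any function which is nondecreasing in each argument, and $\kappa\le 2^{\sqrt{\log s}}$. Answers are given as follows.

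- For P1, the algorithm may at any time choose a register $y$ and a variable $j\in J$ not chosen before. It then *announces* $\beta_j=\gamma_j$ if $y>0$, and $\beta_j=\alpha_j$ otherwise. Each action is determined by the frame and the announcements made so far.
- For a decision task, the frame determines a list of steps and two registers $y^+,y^-$. The answer is yes if and only if $y^+>0$ and $y^-\le 0$.

Complexity is the number of steps in the worst case. Zemel's algorithm for P1 is monotone and takes $O(ms)$ steps, as we recall in Section III.

**Theorem 1:** For each integer $q\ge1$ there are constants $c$ and $s_0$ such that the following holds for all $s\ge s_0$ and $m\ge s^{1/q}$. Every monotone algorithm for P1 or P1′, on instances with a cover of size $s$ and $n=s+m$ variables, needs at least

$$ms\,2^{-c\sqrt{\log s}}$$

steps. This is so even when the cover weights are all equal and $a_0=O(ms^3)$.

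Taking $q=1$ gives $ns^{1-o(1)}$ for every $n\ge 2s$, however large $n$ is. Larger values of $q$ show that the finer bound $O(ms)$ is also nearly optimal when $m$ is a small power of $s$.

**Theorem 2:**

(i) P2 and P3 have monotone algorithms with $O((m+s^2)\log s)$ steps, using only $\min$, $\max$ and $+$. The same holds for computing the last coefficient of the facet of $\pi$ when the others are given.

(ii) There is a constant $c$ such that, for $s$ large and $m\ge s$, every monotone algorithm for P2 or P3 needs at least $(m+s^2)\,2^{-c\sqrt{\log s}}$ steps.

Part (i) combines [Z] with a standard reduction of the item list (see [KPP]). We include it for the comparison with Theorem 1.

## III. Known Properties of Liftings

The first two propositions are due to Balas and Zemel [BZ], and the third to Zemel [Z]. We put $\beta_j=\gamma_j=1$ for $j\in S$.

**Proposition 1:** For $j\in N-S$ we have $\alpha_j\le\gamma_j\le\alpha_j+1$. A valid lifting has $\beta_j\le\gamma_j$. A lifting which is a facet has $\beta_j\ge\alpha_j$, and it is the facet of some sequence if and only if its coefficients are integers.

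**Proposition 2:** Let $S\subseteq V\subseteq N$ and $0\le b\le a_0$. The maximum of $\beta(T)$ over sets $T\subseteq V$ with $a(T)\le b$ is attained by a set containing no $j\in V-S$ with $\beta_j\le\alpha_j$.

For a lifting (2), let $J_1=\{j\in J:\beta_j=\gamma_j\}$ and $J_2=J-J_1$.

**Proposition 3:** If (2) is the facet of some sequence, then it is the facet of every sequence in which $J_1$ precedes $J_2$.

For $W\subseteq J$ and $z=0,\dots,s$, define

$$A_W(z)=\min\{a(T):T\subseteq S\cup W,\ \gamma(T)\ge z\}.$$

Suppose that sequential lifting reaches $j\in J$. Let $W$ be the set of earlier variables $i\in J$ that received $\gamma_i$. By Propositions 1 and 2,

$$j\text{ receives }\gamma_j\iff A_W(s-\gamma_j)+a_j>a_0. \tag{3}$$

Moreover $A_\emptyset(z)=\ell_z$, and

$$A_{W\cup\{j\}}(z)=\min\{A_W(z),\ A_W(\max\{0,z-\gamma_j\})+a_j\}. \tag{4}$$

Zemel's algorithm amounts to alternating (3) and (4). Test (3) is an announcement, and (4) takes $O(s)$ monotone steps.

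## IV. The Constructions

### IV.1. Many Subset Sum Problems from One Cover

We first make one lifting sequence solve many unrelated subset sum problems. The variables arrive in blocks. Each block is slightly lighter, per unit of coefficient, than its predecessors, and so makes them irrelevant.

Let $H\ge1$ and $s\ge 2H+2$. Let $B_1,\dots,B_R$ be disjoint blocks of items with integer *sizes* $1\le h_j\le H+1$. In each block some items are designated *light*. A block is *solvable* if some set of its light items has total size exactly $H$. For each block $B_r$ we add a variable $e_r$, called its *probe*, of size $s-H$.

Put

$$\lambda=(R+1)s+1,\qquad M=(s+1)\lambda,\qquad a_0=sM-\lambda.$$

The set $S$ consists of $s$ variables of weight $M$. Every other variable has weight $a_j=Mh_j-d_j$, where

$$d_j=\begin{cases}(r+1)h_j & \text{if } j\in B_r\text{ is light},\\ (r+1)h_j-1& \text{if } j\in B_r\text{ is not light},\\ \lambda-(r+1)H& \text{if } j=e_r.\end{cases}$$

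The sequence $\pi$ is $B_1,e_1,B_2,e_2,\dots,B_R,e_R$, with any fixed order inside each block. Let $\beta^*_j=h_j$ for the items and $\beta^*_j=h_j-1$ for the probes.

**Lemma 1:**

(a) $S$ is a minimal cover, and $\gamma_j=h_j=\alpha_j+1$ for all $j\in N-S$. In particular, the frame does not depend on which items are light.

(b) The facet of $\pi$ has coefficients $\beta^*$ if and only if every block is solvable.

(c) Let $R=1$. The lifting with $\beta=h$ is a facet if the block is not solvable, and is invalid otherwise.

*Proof:* We have $(s-1)M\le a_0<sM$, so $S$ is a minimal cover. For $j\notin S$ we have $0<d_j<\lambda<M$ and $1\le h_j\le s-1$. Hence

$$M(h_j-1)<a_j<Mh_j,\qquad M(s-1-h_j)<a_0-a_j<M(s-h_j).$$

This proves (a).

Put $h_i=1$ and $d_i=0$ for $i\in S$. Every variable has $a_i\ge(M-\lambda)h_i=s\lambda h_i$. So a set of total size at least $s+1$ weighs at least $sM>a_0$. A set $T$ of total size exactly $s$ weighs $sM-d(T)$, which is at most $a_0$ exactly when $d(T)\ge\lambda$. Any subset of $N-S$ of total size at most $s$ can be completed to size $s$ from $S$. Thus (3) says that $j$ receives $\alpha_j$ if and only if

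$$\text{some } T\subseteq W\cup\{j\}\text{ with } j\in T\text{ has } h(T)\le s\text{ and } d(T)\ge\lambda. \tag{5}$$

Suppose that all probes before $B_r$ received their lower values, so that $W$ contains no probe. For $j\in B_r$, any $T\subseteq W\cup\{j\}$ with $h(T)\le s$ has $d(T)\le(r+1)s<\lambda$. So every item of $B_r$ receives $\gamma_j$.

For $j=e_r$, condition (5) asks for a set $T'\subseteq B_1\cup\dots\cup B_r$ with $h(T')\le H$ and $d(T')\ge(r+1)H$. Each item of these blocks has $d_i\le(r+1)h_i$, with equality exactly for the light items of $B_r$. So $T'$ exists if and only if $B_r$ is solvable. Induction on $r$ gives (b).

If $R=1$ and the block is not solvable, then $\beta=h$ is the facet of $\pi$. Otherwise $h_{e_1}$ exceeds the largest valid coefficient of the probe. This gives (c). ∎

### IV.2. The Task P1: The Lower Bound

We now choose the subset sum problem. Fix $q\ge1$, put $k=2q+1$, and let $p>k$ be a prime. Let $E=\{1,\dots,k\}\times\mathbb Z_p$. We call $(i,c)\in E$ a *symbol* at *position* $i$. A *codeword* is a set $\{(1,c_1),\dots,(k,c_k)\}$ with

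$$\sum_{i=1}^k c_i\,i^\nu\equiv0\pmod p,\qquad \nu=0,\dots,q-1. \tag{6}$$

For $X\subseteq E$, let $f(X)=1$ if $X$ contains a codeword, and $f(X)=0$ otherwise.

**Lemma 2:** Let $C_q=(k+2)^{k+3}k^{2q}$. There are an integer $H\le C_qp^q$, a set $E_0$ of $k^q$ further items, and positive integer sizes at most $H$ on $E\cup E_0$, with the following property. For $X\subseteq E$, some subset of $X\cup E_0$ has total size $H$ if and only if $f(X)=1$.

*Proof:* Put $b=k^2p$, $V=b^q$ and $U=(k+2)^{k+2}V$. Give the symbol $(i,c)$ the size

$$U+(k+2)^iV+\sum_{\nu<q}(c\,i^\nu\bmod p)\,b^\nu.$$

For each $z\in\{0,\dots,k-1\}^q$, let $E_0$ contain an item of size $U+V+\sum_{\nu<q}pz_\nu b^\nu$. We regard these items as having position 0. Put

$$H=(k+1)U+\sum_{i=0}^k(k+2)^iV+\sum_{\nu<q}(k-1)p\,b^\nu.$$

All sizes lie between $U$ and $U+U/(k+2)$, and $(k+1)U<H<(k+2)U=C_qp^q$. So a set of total size $H$ has exactly $k+1$ members.

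When $k+1$ sizes are added, the coefficient of each $b^\nu$ is at most $(k+1)(k-1)p<b$, and each position occurs fewer than $k+2$ times. Thus no carries occur. The total is $H$ if and only if each position $0,\dots,k$ occurs once and

$$\sum_{i=1}^k(c_i\,i^\nu\bmod p)+pz_\nu=(k-1)p\qquad\text{for all }\nu<q.$$

The sum over $i$ lies in $[0,kp)$. So a suitable $z$ exists exactly when (6) holds. ∎

Consider sets $X_1,\dots,X_R\subseteq E$. A *monotone circuit* on these sets is a list of input nodes followed by gates. An input node is a constant, or a nondecreasing real function of the indicator of one event $e\in X_r$. A gate is a nondecreasing real function of earlier nodes. One node is the output.

**Theorem 3:** For each $q$ there is a constant $c$ such that the following holds for all large primes $p$ and all $R\ge1$. Suppose that the gates of a monotone circuit have at most $2^{\sqrt{(q+1)\log p}}$ arguments, and that its output is nonnegative exactly when $f(X_1)=\dots=f(X_R)=1$. Then the circuit has at least $R\,p^{q+1}2^{-c\sqrt{\log p}}$ gates.

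Theorem 3 is proved in Section V.

*Proof of Theorem 1:* Let $\xi=(s/(4C_q))^{1/q}$, and choose a prime $p$ with $\xi/2<p\le \xi$. Then $s=\Theta(p^q)$. For $s$ large we have $2H+2\le s\le p^{q+1}$ and

$$|E|+|E_0|+1\le(k+1)p\le s^{1/q}\le m.$$

Apply Lemma 1 to $R=\lfloor m/((k+1)p)\rfloor\ge 1$ copies of $E\cup E_0$, the light items of block $r$ being $X_r\cup E_0$. Add non-light items of size $H+1$ to the first block until $|N-S|=m$. By Lemma 2, block $r$ is solvable if and only if $f(X_r)=1$.

As $X_1,\dots,X_R$ vary we obtain a family of instances with one frame and with $a_0=O(ms^3)$. The weight of symbol $e$ in block $r$ is a constant minus the indicator of $e\in X_r$. All other weights are constant.

Consider a monotone algorithm for P1′ with $\beta=\beta^*$. When every $X_r=E$, the weights are as small as possible and the answer is yes. Hence $y^+>0$ on the whole family. By Lemma 1(b), $y^-\le0$ exactly when all $f(X_r)=1$.

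Negate every register. This replaces each operation $\varphi(y)$ by the nondecreasing operation $-\varphi(-y)$, and gives a circuit as in Theorem 3. So the number of steps is at least

$$R\,p^{q+1}2^{-O(\sqrt{\log p})}=ms\,2^{-O(\sqrt{\log s})}.$$

Finally, consider a monotone algorithm for P1. List the steps it takes on the instance with every $X_r=E$, where it announces $\beta^*$. Let $y^+$ be the minimum of the registers used to announce upper values, and $y^-$ the maximum of those used to announce lower values. On any instance of the family, $y^+>0\ge y^-$ holds if and only if the algorithm repeats these announcements, that is, if and only if the facet of $\pi$ is $\beta^*$. So at most $m$ further steps solve P1′ on the family. The bound for P1 follows after increasing $c$. ∎

Each weight in this family takes at most two consecutive values. The bound therefore holds even for an algorithm which is told every weight in advance to within one unit.

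### IV.3. The Tasks P2 and P3: Recognition

*Proof of Theorem 2:* (i) By Propositions 1 and 2, an integer lifting is valid if and only if $\beta\le\gamma$ and

$$A_{J_1}(s)>a_0. \tag{7}$$

Suppose this holds, and lift $J_1$ before $J_2$. Each $j\in J_1$ receives $\gamma_j$, because $A_W(s-\gamma_j)+a_j\ge A_{J_1}(s)$ for $W\subseteq J_1-\{j\}$. By (3) and Propositions 1 and 3, the lifting is then a facet if and only if $\beta_j\ge\alpha_j$ for all $j\in N-S$ and

$$A_{J_1}(s-\gamma_j)+a_j\le a_0\qquad\text{for all } j\in J_2. \tag{8}$$

The conditions on $\beta$ involve only the frame. Given the table $A_{J_1}$, we obtain $y^+$ from (7) and $y^-$ from (8) in $O(m)$ steps. By (3), the last coefficient of a facet also needs only one table. So it suffices to compute $A_W$ for a given $W$.

A set attaining $A_W(z)$, $z\le s$, contains at most $t_h=\lceil s/h\rceil$ variables of $W$ with $\gamma_j=h$. We may take them to be the lightest such variables. If there are $m_h>t_h$ of them, we find the $t_h$ smallest weights by repeatedly sorting the current $t_h$ smallest together with up to $t_h$ new ones. With the sorting networks of [AKS], this takes $O(m_h\log s)$ minima and maxima. There remain at most $\sum_{h<s}t_h=O(s\log s)$ weights, and (4) processes them in $O(s^2\log s)$ steps.

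(ii) Use the family in the proof of Theorem 1 with $q=1$, but with a single block, padded so that $|J|=m$. Take $\beta=h$. By Lemma 1(c), the answer to both tasks is yes exactly when $f(X_1)=0$.

The weights are largest when $X_1=\emptyset$, and the answer there is yes. So $y^-\le0$ on the whole family, and $y^+\le0$ exactly when $f(X_1)=1$. After negating the registers, Theorem 3 gives the bound $s^22^{-O(\sqrt{\log s})}$.

Next apply Lemma 1(c) with $H=1$ and $m-1$ items of size 1. The answer depends on each of their weights. Apart from at most two which serve as $y^+$ or $y^-$, each of these weights must be an argument of some step. So at least $(m-3)2^{-\sqrt{\log s}}$ steps are needed. The two bounds together prove (ii). ∎

It matters in Theorem 1 that the sequence is prescribed. If the variables are lifted in order of nondecreasing weight, update (4) can be omitted for $j$ once $W$ contains $\lceil s/\gamma_j\rceil$ variables with coefficient $\gamma_j$. After sorting, this particular facet costs only $O(m+s^2\log s)$ steps.

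## V. Proof of Theorem 3

Throughout this section $q$ is fixed, $p$ is large, and implied constants depend only on $q$. We use two classical results.

**Proposition 4 [ER]:** Any family of more than $j!(D-1)^j$ sets of cardinality $j\ge1$ contains $D$ sets whose pairwise intersections are all equal.

**Proposition 5 [EL]:** Consider finitely many events, each of probability at most $\varepsilon$. Suppose each is mutually independent of all but at most $d\ge1$ of the others, and $4\varepsilon d\le1$. Then with positive probability none of them occurs.

A *word* is a set of at most $q$ symbols at distinct positions. Let $\mathcal T$ be the set of words, including the empty word. Then $|\mathcal T|\le(kp+1)^q\le p^{2q}$. Put

$$\rho=(2k)^{-q},\qquad t=\left\lceil\sqrt{(3q+2)\log p}\,\right\rceil,\qquad D=\left\lceil 2^{k+t+2}\rho^{-k-1}(2/\rho)^{kt}\right\rceil.$$

Thus $D=2^{O(\sqrt{\log p})}$. A *flower* is a family of $D$ pairwise disjoint nonempty words, called *petals*, which all occupy the same positions.

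**Lemma 3:** Given a word $T$ and at most $p^{3q+1}$ flowers, there is a set $Y\subseteq E$ with $f(Y)=0$ which contains $T$ and contains a petal of each flower.

*Proof:* A *trial* consists of two independent choices. The first is a uniformly random polynomial $\theta$ over $\mathbb Z_p$ of degree less than $q$. The second is a vector $\psi\in\mathbb Z_p^k$, uniform subject to $\sum_i\psi_i=-1$. The symbol $(i,c)$ *passes* the trial if the least nonnegative residue of $\theta(i)c+\psi_i$ is less than $(p-1)/k$. A word passes if all its symbols do. A trial has three properties.

1. Some symbol of every codeword fails. Indeed, by (6) its $k$ residues have a sum congruent to $-1$, and this sum is therefore at least $p-1$.
2. Every word passes with probability at least $\rho$. Indeed, any $q$ of the $\psi_i$ are independent and uniform, and at least $p/(2k)$ residues pass.
3. Two petals of one flower pass independently. Indeed, on their positions the numbers $\theta(i),\psi_i$ are all independent and uniform, and for $c\ne c'$ the map $(\theta(i),\psi_i)\mapsto(\theta(i)c+\psi_i,\ \theta(i)c'+\psi_i)$ is a bijection.

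Make $kt$ independent trials, and let $Y$ be the set of symbols that fail fewer than $t$ of them. By property 1, the $k$ symbols of a codeword have at least $kt$ failures in total, so one of them is outside $Y$. Thus $f(Y)=0$ always. By property 2, $T\subseteq Y$ with probability at least $\rho^{kt}$.

Fix a flower. Go through the trials while maintaining a family $F$ of petals, initially all of them. If at least $\rho|F|/2$ members of $F$ pass the current trial, keep only those that pass. Otherwise call the trial *bad* and leave $F$ unchanged. At all times $|F|\ge D(\rho/2)^{kt}>0$.

Conditional on the earlier trials, the number of passing members has mean at least $\rho|F|$. By property 3, its variance is at most its mean. By Chebyshev's inequality, the conditional probability of a bad trial is at most

$$\frac4{\rho|F|}\le\rho^k2^{-k-t}.$$

If fewer than $t$ trials are bad, every petal in the final family lies in $Y$. So the probability that $Y$ contains no petal of the flower is at most

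$$\binom{kt}{t}\left(\rho^k2^{-k-t}\right)^t\le\rho^{kt}2^{-t^2}\le\rho^{kt}p^{-3q-2}.$$

The sum of these probabilities over all the flowers is less than $\rho^{kt}$. Hence a suitable $Y$ exists. ∎

*Proof of Theorem 3:* By adding unused arguments, assume that every gate has $\kappa=\lfloor 2^{\sqrt{(q+1)\log p}}\rfloor$ arguments. Put

$$L=2^kq\,q!\,D^q,\qquad Q=\kappa(q+1),\qquad \varepsilon=\left(\frac{Q\kappa L}{p}\right)^{q+1},\qquad K=\left\lfloor\frac1{4Q\varepsilon}\right\rfloor.$$

For large $p$ we have $1\le K\le p^{q+1}$ and $K/Q=p^{q+1}2^{-O(\sqrt{\log p})}$. We assume that the circuit has fewer than $RK/Q$ gates and derive a contradiction.

The plan is to approximate the circuit separately for each block $r$, while charging each gate to at most $Q$ blocks. For the remaining blocks the gate is approximated by a constant. Some block will then receive too few charges.

For a node $g$ and a set $X\subseteq E$, let $g^r(X)$ be the value of $g$ when $X_r=X$ and all the other sets equal $E$.

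**Step 1: The approximations.** We visit the nodes in order. A block is *open* at a node if fewer than $K$ earlier gates have been charged to it. For each node $g$ and each block $r$ open at $g$, we define a function $w_g^r:\mathcal T\to\mathbb R$, nondecreasing under inclusion, and a set $Z_g^r\subseteq E$. They will satisfy

$$|Z_g^r|\le L,\qquad w_g^r(T)=w_g^r(T\cap Z_g^r)\quad\text{for all }T\in\mathcal T. \tag{9}$$

For an input node, put $w_g^r(T)=g^r(T)$. Put $Z_g^r=\{e\}$ if $g$ reads the indicator of $e\in X_r$, and $Z_g^r=\emptyset$ otherwise.

Now let $g=\varphi(g_1,\dots,g_\kappa)$. For each argument $g_i$, *select* the $q+1$ open blocks with the smallest values of $w_{g_i}^r(\emptyset)$, breaking ties arbitrarily. If fewer blocks are open, select them all. Charge $g$ once to every block selected for some argument. This makes at most $Q$ charges.

If $r$ is open and $g$ is not charged to it, let $Z_g^r=\emptyset$ and let $w_g^r$ be the constant

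$$\varphi\left(w_{g_1}^r(\emptyset),\dots,w_{g_\kappa}^r(\emptyset)\right). \tag{10}$$

If $g$ is charged to $r$, we first define numbers $v(T)$, $T\in\mathcal T$, in order of decreasing $|T|$. Say that a flower $F$ *extends* $T$ if its positions are disjoint from those of $T$, and $T\cup C\in\mathcal T$ for its petals $C$. Let $v(T)$ be the largest of the numbers

$$\varphi\left(w_{g_1}^r(T),\dots,w_{g_\kappa}^r(T)\right)\qquad\text{and}\qquad\min_{C\in F}v(T\cup C)\quad(F\text{ extends }T). \tag{11}$$

If a flower attains this maximum, *record* one such flower for block $r$. Put

$$w_g^r(T)=\max_{T'\subseteq T}v(T').$$

Call $T$ *critical* if $v(T)>v(T')$ for every proper subset $T'$ of $T$. Let $Z_g^r$ be the union of the critical words. An inclusion-minimal maximizer in the definition of $w_g^r(T)$ is critical, which gives the equality in (9).

Suppose that more than $j!(D-1)^j$ critical words occupy the same $j\ge1$ positions. By Proposition 4, some $D$ of them have the form $T\cup C$, $C\in F$, for a flower $F$ extending a word $T$. By (11), $v(T)\ge v(T\cup C)$ for one of these petals. This contradicts criticality. There are at most $2^k$ sets of positions, so $|Z_g^r|\le L$, and (9) holds.

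The total number of charges is less than $RK$. So some block $r_0$ is open at every node.

**Step 2: The approximation of the output is negative.** Let $r=r_0$. At most $K|\mathcal T|\le p^{3q+1}$ flowers were recorded for this block. Let $Y$ be any set containing a petal of each of them. We claim that

$$g^r(T\cup Y)\ge w_g^r(T)\qquad\text{for every node } g\text{ and every word }T. \tag{12}$$

We use induction on $g$. For input nodes and for gates not charged to $r$, (12) follows from monotonicity and the induction hypothesis.

For a gate charged to $r$, we show that $g^r(T\cup Y)\ge v(T)$ by downward induction on $|T|$. If $v(T)$ equals the first number in (11), this follows from (12) for the arguments of $g$. Otherwise $v(T)$ is attained by a recorded flower, which has a petal $C\subseteq Y$. Then

$$g^r(T\cup Y)=g^r(T\cup C\cup Y)\ge v(T\cup C)\ge v(T).$$

Taking the maximum over the subsets of $T$, and using the monotonicity of $g^r$, proves (12).

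Let $o$ be the output node. For any word $T$, Lemma 3 supplies a set $Y$ as above with $T\subseteq Y$ and $f(Y)=0$. Therefore

$$w_o^{r_0}(T)\le o^{r_0}(Y)<0\qquad\text{for every word }T. \tag{13}$$

**Step 3: A choice of codewords.** Choose $X_1,\dots,X_R$ independently and uniformly among the codewords. Any $q$ columns of the system (6) form an invertible Vandermonde matrix. So the values at any $q+1=k-q$ positions extend to exactly one codeword. Consequently, for any $q+1$ distinct pairs $(r,e)$, the probability that $e\in X_r$ for all of them is at most $p^{-q-1}$.

Say that a gate $g$ *marks* the pair $(r,e)$ if $g$ is charged to $r$ and $e\in Z_{g_i}^r$ for some argument $g_i$. The marks were determined in Step 1 and do not depend on the codewords. A gate marks at most $Q\kappa L$ pairs. So, with probability at least $1-\varepsilon$,

$$\text{at most } q \text{ of the pairs }(r,e)\text{ marked by } g\text{ have } e\in X_r. \tag{14}$$

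Whether (14) holds depends only on the codewords of the at most $Q$ blocks to which $g$ is charged. Each block is charged at most $K$ times. So the failure of (14) for $g$ is mutually independent of its failures for all but at most $QK$ other gates. Since $4\varepsilon QK\le1$, Proposition 5 gives codewords $X=(X_1,\dots,X_R)$ for which (14) holds at every gate. Fix them.

**Step 4: On these codewords the approximations are upper bounds.** For $r$ open at $g$, put

$$\bar w_g^r=\max\{w_g^r(T):T\in\mathcal T,\ T\subseteq X_r\}.$$

Write $g(X)$ for the value of $g$ on the chosen codewords. We prove by induction on $g$ that

$$g(X)\le\bar w_g^r\qquad\text{for every block } r\text{ open at } g. \tag{15}$$

An input node which reads $e\in X_r$ has $g(X)=g^r(X_r\cap\{e\})$. Any other input node has $g(X)\le g^r(\emptyset)$, since the other sets are replaced by $E$. So (15) holds for input nodes.

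Let $g=\varphi(g_1,\dots,g_\kappa)$. Every block open at $g$ is open at each $g_i$, so the induction hypothesis applies to it.

Suppose first that $g$ is charged to $r$. By (14), the set $T=X_r\cap\bigcup_iZ_{g_i}^r$ is a word. By (9) and monotonicity, $\bar w_{g_i}^r=w_{g_i}^r(T)$ for every $i$. Hence, by (11),

$$g(X)\le\varphi\left(w_{g_1}^r(T),\dots,w_{g_\kappa}^r(T)\right)\le w_g^r(T)\le\bar w_g^r.$$

Suppose next that $r$ is open and $g$ is not charged to it. Fix an argument $g_i$. Exactly $q+1$ blocks were selected for it, and $r$ was not among them. By (14), one selected block $r'$ has $X_{r'}\cap Z_{g_i}^{r'}=\emptyset$. The induction hypothesis for $r'$, property (9), and the selection rule give

$$g_i(X)\le\bar w_{g_i}^{r'}=w_{g_i}^{r'}(\emptyset)\le w_{g_i}^r(\emptyset).$$

This holds for each $i$. So $g(X)$ is at most the constant (10), and (15) is proved.

By (13) and (15), $o(X)\le\bar w_o^{r_0}<0$. But every $X_r$ is a codeword, so $o(X)\ge0$. This contradiction proves the theorem. ∎

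## VI. Summary

For $n\ge2s$, and up to a factor $s^{o(1)}$, the monotone complexity of computing the facet of a given sequence is $ns$. That of recognizing an integer lifted facet or valid inequality is $n+s^2$. Within this class of algorithms, Zemel's bound for P1 admits no polynomial improvement, while his bound for P2 and P3 admits one when $n$ is polynomially larger than $s$.

We do not claim these lower bounds for arbitrary algorithms. The model excludes subtracting one register from another, hashing, and branching on general comparisons. Non-monotone methods do solve a single knapsack problem with polynomially bounded data in time subquadratic in its capacity [AV].

It remains open whether an unrestricted algorithm can perform P1 in time $O(ns^{1-\epsilon})$. Lemma 1, which holds in any model, shows what this would entail. Given many unrelated subset sum problems with target $H$ and with $n\ge H$ numbers in all, such an algorithm would decide whether all are solvable in time $O(H^{1-\epsilon})$ per number. Within the monotone model, it remains to remove the factor $2^{O(\sqrt{\log s})}$ and to determine the complexity of P2 and P3 throughout the range $m<s$.

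## References

[A] Andreev, A. E., "On a Method for Obtaining Lower Bounds for the Complexity of Individual Monotone Functions," *Soviet Math. Dokl.*, 31 (1985), 530-534.

[AB] Alon, N. and R. B. Boppana, "The Monotone Circuit Complexity of Boolean Functions," *Combinatorica*, 7 (1987), 1-22.

[ABHS] Abboud, A., K. Bringmann, D. Hermelin and D. Shabtay, "Scheduling Lower Bounds via AND Subset Sum," arXiv:2003.07113.

[AKS] Ajtai, M., J. Komlós and E. Szemerédi, "Sorting in $c\log n$ Parallel Steps," *Combinatorica*, 3 (1983), 1-19.

[AV] Alman, J. and V. Vassilevska Williams, "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783.

[BZ] Balas, E. and E. Zemel, "Facets of the Knapsack Polytope from Minimal Covers," *SIAM J. Appl. Math.*, 34 (1978), 119-148.

[CD] Chen, W.-K. and Y.-H. Dai, "On the Complexity of Sequentially Lifting Cover Inequalities for the Knapsack Polytope," *Sci. China Math.*, 64 (2021), 211-220.

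[CMWW] Cygan, M., M. Mucha, K. Węgrzycki and M. Włodarczyk, "On Problems Equivalent to (min,+)-Convolution," *ACM Trans. Algorithms*, 15 (2019), Article 14.

[CZ] Chen, R. and H. Zhu, "The Complexity of Recognizing Facets for the Knapsack Polytope," *Math. Oper. Res.*, doi:10.1287/moor.2024.0481.

[EL] Erdős, P. and L. Lovász, "Problems and Results on 3-Chromatic Hypergraphs and Some Related Questions," *Infinite and Finite Sets*, North-Holland, 1975, 609-627.

[ER] Erdős, P. and R. Rado, "Intersection Theorems for Systems of Sets," *J. London Math. Soc.*, 35 (1960), 85-90.

[GF] Galbiati, G. and M. J. Fischer, "On the Complexity of 2-Output Boolean Networks," *Theoret. Comput. Sci.*, 16 (1981), 177-185.

[GS] Grinchuk, M. I. and I. S. Sergeev, "Thin Circulant Matrices and Lower Bounds on the Complexity of Some Boolean Operators," *Diskretn. Anal. Issled. Oper.*, 18 (2011).

[HC] Haken, A. and S. A. Cook, "An Exponential Lower Bound for the Size of Monotone Real Circuits," *J. Comput. System Sci.*, 58 (1999), 326-335.

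[HZ] Hartvigsen, D. and E. Zemel, "The Complexity of Lifted Inequalities for the Knapsack Problem," *Discrete Appl. Math.*, 39 (1992), 113-123.

[J1] Jukna, S., "Combinatorics of Monotone Computations," *Combinatorica*, 19 (1999), 65-85.

[J2] Jukna, S., "Limitations of Incremental Dynamic Programming," *Algorithmica*, 69 (2014), 461-492.

[KPP] Kellerer, H., U. Pferschy and D. Pisinger, *Knapsack Problems*, Springer, 2004.

[KPS] Künnemann, M., R. Paturi and S. Schneider, "On the Fine-Grained Complexity of One-Dimensional Dynamic Programming," arXiv:1703.00941.

[M] MIT Hardness Group et al., "ETH is Dead, Long Live SH," arXiv:2611.02650.

[P] Padberg, M. W., "A Note on Zero-One Programming," *Oper. Res.*, 23 (1975), 833-837.

[Pu] Pudlák, P., "Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations," *J. Symbolic Logic*, 62 (1997), 981-998.

[R] Razborov, A. A., "Lower Bounds for the Monotone Complexity of Some Boolean Functions," *Soviet Math. Dokl.*, 31 (1985), 354-357.

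[Z] Zemel, E., "On the Computational Complexity of Facets of the Knapsack Problem," Working Paper No. 713, Northwestern University, 1986. Published as "Easily Computable Facets of the Knapsack Polytope," *Math. Oper. Res.*, 14 (1989), 760-764.
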